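# Byzantine-Robust Newton's Method with Fewer Local Samples than Parameters

Claude

*Autonomous unpublished manuscript*

Abstract—**Newton's method is attractive in distributed learning because its speed does not depend on the condition number. Its Byzantine-robust versions keep this property when a single machine can estimate the Hessian, which in general takes at least $d$ samples in dimension $d$. We study the opposite case. Each of $m$ workers holds $n\le d$ samples, every local Hessian may be singular, and $q$ workers are Byzantine. For $m\le d$ and general convex losses with sub-exponential derivatives, we identify $q\approx m^{3/2}n/d$, up to logarithmic factors, as the threshold for efficient learning free of the condition number. Below it we give two polynomial-time algorithms. The first needs an honest majority and reaches the attack-free error $\sqrt{d/(mn)}$ in logarithmically many rounds. The second tolerates any fixed fraction of attackers, using a clean dataset whose size is nearly linear in the number of rounds. Thus about $d/\sqrt m$ samples per worker suffice even when 99% of the workers are Byzantine. Above the threshold we prove a matching lower bound against low-degree polynomials, with no limit on communication. For Gaussian least squares the same threshold holds for all $m\le d^2$.**

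## I. Introduction

In distributed learning, a server fits a $d$-dimensional model to data spread over $m$ workers, each holding $n$ samples. Communication is slow, so the number of rounds matters. For first-order methods this number grows with the condition number $\kappa$ of the Hessian. Second-order methods such as GIANT [1] use local Hessians to remove this dependence.

Some workers may be Byzantine attackers who send arbitrary messages. Robust gradient methods are well developed, both with an honest majority [2]–[4] and with a small clean dataset at the server [5]. For these methods poor conditioning also limits accuracy, since an aggregation error in a flat direction is amplified.

Cao and Lai [6] designed two robust second-order methods, one for an honest majority and one that uses a clean dataset. Other robust Newton-type and preconditioned methods appear in [7]–[10]. In these works, either one machine has enough data to approximate the Hessian, or the guarantees degrade with $\kappa$. For linear or logistic regression, a worker with $n<d$ has a singular Hessian. This case is common: the MNIST experiment of [6] has $n=240$ and $d=784$.

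We ask how many attackers can be tolerated in this case, in polynomial time and with no dependence on $\kappa$. Two known approaches give partial answers. The server can pool groups of about $d/n$ workers so that each group has an accurate Hessian. This tolerates about $mn/d$ attackers. Alternatively, for sub-Gaussian covariates, it can collect the raw samples and estimate their covariance robustly [11]. The best such result that we know, by Diakonikolas, Hopkins, Pensia and Tiegel [12], tolerates nearly $m^{3/2}\sqrt n/d$ attackers. Lower bounds indicate that this is tight when single samples are corrupted [12]–[14]. Algorithms for regression from untrusted batches [15], [16] do use the fact that whole batches are corrupted, but they assume well-conditioned covariates.

We show that for $m\le d$ the answer is $m^{3/2}n/d$, up to logarithmic factors and capped at a fixed fraction of $m$. This gains a factor $\sqrt m$ over the first approach and $\sqrt n$ over the second. For example, when $m=n=d^{2/3}$, both approaches stop at about $\sqrt m$ attackers, while we tolerate $m/\mathrm{polylog}(d)$. Our algorithms apply to general convex losses, and we do not assume that moment bounds have sum-of-squares proofs.

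The main tool is a spectral certificate. Let $A_j$ be the whitened error of the $j$-th local Hessian. The influence of a coalition is controlled by a quadratic form of the block matrix $[A_iA_j]$, whose norm is too large to be useful. Its partial transpose $[A_jA_i]$ gives the same form, and we prove that its off-diagonal part is smaller by a factor of about $\sqrt m$. The effect of partial transposition on Wishart matrices is known in quantum information [17]. The idea of certifying that no small set of samples has much influence comes from [11], [12].

Our first algorithm, the transpose-based approximate Newton's method (TNM), places this certificate in a semidefinite program. It handles an honest majority. Our second algorithm, the list-based approximate Newton's method (LNM), handles any fixed fraction of attackers. It adapts the multifilter idea of [18] to produce a short list of Hessians.

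Section II sets up the model, Section III presents the algorithms, and Section IV states their guarantees. Section V gives the lower bound and Section VI concludes. All proofs are in the appendices.

## II. Model

There are $N=mn$ independent samples from one distribution, with $n\le d\le N$. The loss $f(X,\cdot)$ is convex and twice continuously differentiable on a closed convex set $\Theta\subseteq\mathbb R^d$. The population risk is $F(\theta)=\mathbb Ef(X,\theta)$, and derivatives commute with the expectation. We seek $\theta^*\in\Theta$ with $\nabla F(\theta^*)=0$.

Fix a starting point $\theta_0\in\Theta$. Let $H=\nabla^2F(\theta_0)\succ0$ and $\|v\|_H^2=v^THv$. The matrix $H$ is unknown and its condition number is arbitrary. Worker $j$ has empirical risk $f_j$ and local Hessian $H_j=\nabla^2f_j(\theta_0)$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{\psi_1}$ for the sub-exponential norm.

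The next three assumptions hold throughout, with $K\ge1$. They are affine-invariant counterparts of Assumptions 1–3 in [6].

**Assumption 1.** *$H/K\preceq\nabla^2F(\theta)\preceq KH$ on $\Theta$, and $\|\theta_0-\theta^*\|_H\le R$.*

**Assumption 2.** *$\|\langle\nabla f(X,\theta^*),v\rangle\|_{\psi_1}\le\sigma\|v\|_H$ for all $v$.*

**Assumption 3.** *$\|v^T\nabla^2f(X,\theta)v\|_{\psi_1}\le K\|v\|_H^2$ for all $v$ and all $\theta\in\Theta$.*

Suppose, for example, that the covariates have covariance $\Sigma$ and are sub-Gaussian after whitening. Then $K$ is independent of $\Sigma$ for least squares, and for logistic regression on a set where $\|\theta\|_\Sigma$ is bounded.

The last assumption is optional and matters only when $m>d$. It holds for least squares with Gaussian covariates.

**Assumption 4.** *The matrix $h=H^{-1/2}\nabla^2f(X,\theta_0)H^{-1/2}$ satisfies $\mathrm{Var}(\mathrm{tr}(hB))\le K\|B\|_F^2$ for all $B$.*

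In round $t$, a set $\mathcal B_t$ of $q\ge1$ workers may send arbitrary messages. The attackers know the data of all workers and may choose a new set in every round. If the server has clean samples, the attackers cannot see them.

Let $m_*=\min(m,d^2)$ if Assumption 4 holds, and $m_*=\min(m,d)$ otherwise. Put $r=d/n$ and $k=m-q$. Let $\ell=C_0\log^{C_0}(3md)$, where $C_0$ is a large constant depending on $K$. Define

$$\mu=\ell mr,\qquad\lambda=\frac{\ell mr}{\sqrt{m_*}},\qquad\delta^2=\frac{\mu+q\lambda}{m^2}=\ell\left(\frac dN+\frac qm\cdot\frac d{n\sqrt{m_*}}\right).\tag{1}$$

A matrix $P$ has *relative error* $e$ if $(1-e)H\preceq P\preceq(1+e)H$. Constants $c,C>0$ depend only on $K$ and on the margin $\gamma$ or $\alpha$ introduced below. The server knows $K,\sigma,R$ and $q$. We work in exact arithmetic. Solving a semidefinite program of polynomial size, or projecting onto $\Theta$, counts as a polynomial-time operation.

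## III. Algorithms

Both algorithms estimate $H$ once and reuse the estimate in every Newton step. Gradients are aggregated with the following known tools.

**Fact 1.** *Let $y_1,\dots,y_m\in\mathbb R^d$ and $b>0$ be given. Suppose that $\frac1m\sum_{j\in S}(y_j-y)(y_j-y)^T\preceq b^2I$ for an unknown set $S$ and vector $y$.*

*(a) [19] If $|S|\ge m-q'$ with $q'\le(1/2-\gamma')m$, a polynomial-time filter finds a vector within $C_{\gamma'}b\sqrt{q'/m}$ of the mean of $(y_j)_{j\in S}$.*

*(b) [20], [21] If $|S|\ge\alpha'm$, a polynomial-time algorithm finds $O(1/\alpha')$ vectors, one of which is within $C_{\alpha'}b$ of $y$. Failure probability $\zeta$ costs a factor $\mathrm{polylog}(1/\zeta)$ in time.*

Let $\hat H_j$ be the matrix received from worker $j$ in round 0. If it is not symmetric positive semidefinite, the server replaces it by zero.

### A. An Honest Majority

For a symmetric block matrix $Q=[Q_{ij}]_{i,j\le m}$, let $Q^\Gamma$ have $(i,j)$ block $Q_{ji}$ for $i\ne j$ and zero diagonal blocks.

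The variables of our program are $w\in[0,1]^m$, symmetric $d\times d$ matrices $P,P_1,\dots,P_m$, and a symmetric $md\times md$ matrix $Q$. Write $D_j=w_j\hat H_j-P_j$ and $D=[D_1,\dots,D_m]$. The constraints are

$$\sum_jw_j=k,\qquad0\preceq P_j\preceq P,\qquad\sum_jP_j=kP,\tag{2}$$

$$-2\delta mP\preceq\sum_jD_j\preceq2\delta mP,\tag{3}$$

$$\begin{bmatrix}P&D\\D^T&Q\end{bmatrix}\succeq0,\qquad\sum_jQ_{jj}\preceq\mu P,\qquad Q^\Gamma\preceq\lambda\,I_m\otimes P.\tag{4}$$

In the intended solution, $w$ marks the honest workers, $P=H$, $P_j=w_jH$ and $Q_{ij}=D_iH^{-1}D_j$. All constraints are linear or semidefinite in the variables, so the unknown geometry and the weights are found together.

**Algorithm 1: TNM**

*Parameter server:*

1. Receive $\hat H_1,\dots,\hat H_m$ and find a solution of (2)–(4). Keep $P$.
2. For $t=1,\dots,T$:
   - Broadcast $\theta_{t-1}$ and multiply the returned gradients by $P^{-1/2}$.
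   - Aggregate them by Fact 1(a) to obtain $\hat y$.
   - Set $\theta_t=\Pi_P(\theta_{t-1}-\eta P^{-1/2}\hat y)$, where $\Pi_P$ projects onto $\Theta$ in $\|\cdot\|_P$.

*Honest worker $j$:* Send $H_j$ in round 0 and $\nabla f_j(\theta_{t-1})$ in round $t$.

The step size and filter parameters are set in Appendix D.

### B. Any Fixed Fraction of Attackers

Let $\alpha=k/m$, and put

$$\delta_0^2=2\lambda/m,\qquad a=16\delta_0/\alpha^2,\qquad V_0=10^4a^2/\alpha^3.$$

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most 8 in $v\in\mathbb R^d$ that is nonnegative on squares and has $\tilde{\mathbb E}1=1$. It defines a Euclidean seminorm on symmetric matrices by $|A|^2=\tilde{\mathbb E}(v^TAv)^2$.

The following recursive procedure starts from $w=(1,\dots,1)$ and ignores workers of weight zero.

**Procedure List$(w)$**

1. Let $W=\sum_jw_j$ and $P=\sum_jw_j\hat H_j/W$. Stop if $W<k/2$ or $P$ is singular.
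2. By semidefinite programming, maximize $V=\sum_jw_j|\hat H_j-P|^2/W$ over pseudo-expectations with $\tilde{\mathbb E}(v^TPv)^4\le1$. If $V\le V_0$, output $P$ and stop.
3. In the maximizing seminorm, call $i$ a *center* if the workers $j$ with $|\hat H_j-\hat H_i|\le2a$ have total weight at least $k/2$. Join centers at distance at most $4a$. Stop if there is no center.
4. If this graph has several components, call List on the restriction of $w$ to each component.
5. Otherwise choose a center $i$, set $u_j=|\hat H_j-\hat H_i|^2$, and call List on the weights $w_j(1-u_j/\max_lu_l)$.

**Algorithm 2: LNM**

*Parameter server:*

1. Split the $n_0$ clean samples into $T+1$ nearly equal batches. Receive the $\hat H_j$ and run List.
2. For all output matrices $P$ in parallel, run step 2 of TNM with the following aggregation rule.
   - Obtain candidates from Fact 1(b). Let $U$ be the set of their normalized pairwise differences.
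   - Let $y_0$ be $P^{-1/2}$ times the gradient at $\theta_{t-1}$ on clean batch $t$.
   - Choose the candidate $\hat y$ that minimizes $\max_{u\in U}|\langle\hat y-y_0,u\rangle|$.
3. Discard any run in which a subroutine fails. Return the final iterate $\hat\theta$ with the least loss on the last clean batch.

*Honest worker $j$:* As in TNM, with one gradient for each run.

## IV. Convergence Analysis

### A. Convergence of TNM

Let $A_j=H^{-1/2}H_jH^{-1/2}-I$, computed from the uncorrupted data of worker $j$. Let $M$ have $(i,j)$ block $A_jA_i$ for $i\ne j$ and zero diagonal blocks. The last bound below is the certificate.

**Proposition 1.** *With probability at least $1-1/(md)$,*

$$\max_j\|A_j\|^2\le\ell r^2,\quad\Big\|\sum_jA_j\Big\|^2\le\mu,\quad\Big\|\sum_jA_j^2\Big\|\le\mu,\quad\|M\|\le\lambda.\tag{5}$$

*Proof.* See Appendix A. □

This event does not depend on the attack. On it, every solution of the program is a good Hessian estimate.

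**Proposition 2.** *Suppose that (5) holds.*

*(a) If $q\le(1/2-\gamma)m$ and $\delta\le\gamma/3$, then (2)–(4) is feasible, and every solution satisfies $\frac\gamma2H\preceq P\preceq\frac2\gamma H$.*

*(b) If $q\le m/9$ and $\delta\le1/100$, then $O(\log(1/\delta))$ further programs give relative error $19\delta$, with no further communication.*

*Proof.* See Appendix B. □

The attackers influence the iterates, so we need gradient bounds that are uniform in $\theta$. Let $z_j(\theta)=H^{-1/2}(\nabla f_j(\theta)-\nabla F(\theta))$.

**Lemma 1.** *Fix $\rho>0$. With probability at least $1-e^{-d}$, the following hold for all $\theta\in\Theta$ with $\|\theta-\theta^*\|_H\le\rho$ and all integers $1\le s\le m$.*

*(a) Some set $S$ with $|S|\ge m-2s$ satisfies $\|\frac1m\sum_Sz_jz_j^T\|\le C(\sigma+\rho)^2(1+d/s)/n$.*

*(b) Every set $S$ with $|S|\ge m-s$ satisfies $\|\frac1m\sum_Sz_j\|\le C(\sigma+\rho)\sqrt{(d+s)/N}$.*

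*Proof.* See Appendix C. □

**Theorem 1.** *Let $q\le(1/2-\gamma)m$ and $\delta\le c$. TNM runs in polynomial time, and with probability at least $1-1/(md)-Te^{-d}$,*

$$\|\theta_T-\theta^*\|_H\le Ce^{-cT}R+C\sigma\sqrt{\frac{d+q}N}.$$

*Proof.* See Appendix D. □

When $m_*=m$, the condition $\delta\le c$ amounts to

$$N\ge C\ell d\qquad\text{and}\qquad q\le\frac{c\,m^{3/2}n}{\ell d}.\tag{6}$$

For $q\le d$, and hence whenever $m\le d$, the final error is $O(\sigma\sqrt{d/N})$. This is the least squares rate with all data in one place and no attacker.

The local Hessians may also be computed from only $n'\le n$ samples, provided $\delta\le c$ holds with $n'$ in place of $n$. For generalized linear models, the first message then consists of $O(\ell d/\sqrt{m_*})$ vectors. Every later message is one vector.

### B. Convergence of LNM

**Proposition 3.** *Suppose that (5) holds and $\delta_0\le c\alpha^4$. List solves $O(m)$ programs and outputs at most $2/\alpha$ matrices, one of which has relative error $C\delta_0/\alpha^4$. Here $c$ and $C$ are absolute constants.*

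*Proof.* See Appendix E. □

**Theorem 2.** *Let $q=(1-\alpha)m$ and $0<\zeta<1$. Suppose that $n\ge C\ell d/\sqrt{m_*}$ and $n_0\ge CT\log(2T/\zeta)$. LNM runs in polynomial time, and with probability at least $1-1/(md)-Te^{-d}-\zeta$,*

$$\|\hat\theta-\theta^*\|_H\le Ce^{-cT}R+C\sigma\left(\sqrt{\frac dN}+\frac1{\sqrt n}+\sqrt{\frac{T\log(2T/\zeta)}{n_0}}\right).$$

*Proof.* See Appendix F. □

The clean-data bound of [6] is of order at least $\sqrt{d/n_0}$. In Theorem 2, the dimension is divided by the total sample size $N$ instead.

## V. A Matching Lower Bound

The second condition in (6) is not a statistical limit. Suppose that $N\ge Cd$ and $q\le cm$. By Bernstein's inequality and a union bound over subsets and a net of directions, with high probability every $m-2q$ uncorrupted Hessians average to relative error $0.1$. Exhaustive search therefore finds $m-q$ workers whose subsets of size $m-2q$ all have averages within a factor 2 of one another. One of these subsets is honest, so each average is within a constant factor of $H$. This is all that Appendix D needs.

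We show that the condition is a computational limit in the low-degree polynomial model [22]. The attack hides a direction of small variance, as the single-sample constructions of [12]–[14] do. What is new is the dependence on $n$.

Consider least squares with samples $(x,y)\in\mathbb R^{d+1}$. Let $e$ be the last coordinate vector. For a unit vector $v\perp e$, define

$$E_v=-\tau vv^T+\beta(ve^T+ev^T),\qquad b=2m/q-1.$$

We compare two distributions of the entire dataset.

- Under $\mathbb P_0$, all samples are $\mathcal N(0,I)$ and there is no attacker.
- Under $\mathbb P_1$, $v$ is uniform, and the honest and clean samples are $\mathcal N(0,I+E_v)$. Each worker is independently an attacker with probability $q/(2m)$. An attacker follows the protocol on samples from $\mathcal N(0,I-bE_v)$.

There are at most $q$ attackers, except with probability $e^{-q/6}$. They are static and never look at honest data.

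**Theorem 3.** *Let $J\ge1$ be an integer, $0<\zeta\le1/4$, $q\ge\sqrt m$ and $n_0\le\zeta^2d/(3J)$. Put*

$$\chi=\frac\zeta{6J}\cdot\frac{qd}{m^{3/2}n}.$$

*Choose the parameters in one of two ways:*

*(a) $\beta=0$ and $\tau=\min(1/2,\sqrt\chi)$;*

*(b) if $\chi\ge1$, $\beta^2=1/(2\sqrt d)$ and $\tau=1-1/\sqrt d$.*

*Then every polynomial $p$ of degree at most $2J$ in the $N+n_0$ samples satisfies*

$$|\mathbb E_1p-\mathbb E_0p|\le3\zeta\sqrt{\mathrm{Var}_0\,p}.$$

*Proof.* See Appendix G. □

These instances satisfy Assumptions 1–4 with $\theta_0=0$ and absolute constants $K,\sigma,R$. An accurate estimator would distinguish $\mathbb P_0$ from $\mathbb P_1$.

In case (a), the smallest eigenvalue of any Hessian estimate with relative error $\tau/3$ does so. When $m_*=m$ and $J$ is polylogarithmic, this matches Proposition 2(b) up to logarithmic factors.

In case (b), $\theta^*=0$ under $\mathbb P_0$, while $\|\theta^*\|_H^2=1/2$ and $H\preceq I$ under $\mathbb P_1$. An estimate with error at most $1/3$ therefore has $\|\hat\theta\|\le1/3$ under $\mathbb P_0$ and $\|\hat\theta\|>1/3$ under $\mathbb P_1$. So even constant error meets this barrier once $q$ exceeds the threshold in (6) by a polylogarithmic factor. The condition number of the instance is only $\sqrt d$.

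Any protocol can be simulated from the pooled samples, so extra rounds or longer messages do not avoid this testing problem. Theorem 3 is unconditional as a statement about polynomials. For general polynomial-time algorithms it is evidence of hardness, not a proof.

## VI. Conclusion

Robust second-order learning does not require any machine to know the Hessian. For $m\le d$, about $d/\sqrt m$ samples per worker suffice against any fixed fraction of attackers. With fewer samples, about $m^{3/2}n/d$ attackers can be tolerated, and low-degree methods cannot do better. We have not determined the threshold for $m>d$ without Assumption 4, or its sharp form as $\alpha\to0$.

## Appendix A: Proof of Proposition 1

The assumptions, the program and List are invariant under linear changes of coordinates. In Appendices A, B, C and E we therefore take $H=I$.

Write $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$. We use the matrix Rosenthal inequalities [23, Theorem A.1]. Let $Y_i$ be independent symmetric matrices of size $d'$, let $p\ge\max(2,2\log d')$, and let $Y^*=\max_i\|Y_i\|$. Then

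$$\Big\|\sum Y_i\Big\|_p\le2\Big\|\sum\mathbb EY_i\Big\|+Cp\|Y^*\|_p\quad\text{if all }Y_i\succeq0,\tag{7}$$

$$\Big\|\sum Y_i\Big\|_p\le C\sqrt p\,\Big\|\sum\mathbb EY_i^2\Big\|^{1/2}+Cp\|Y^*\|_p\quad\text{if all }\mathbb EY_i=0.\tag{8}$$

Write $Z\lesssim y$ if $\|Z\|_p\le Cp^Cy$ for all $p\ge4\log(3md)$. This relation is preserved by products, by Hölder's inequality. It is also preserved by maxima of at most $(md)^2$ variables, since $(md)^{2/p}\le e$.

*Step 1: basic bounds.* Let $h\succeq0$ be the Hessian of one sample at $\theta_0$. Assumption 3 gives $\mathbb E(u^Thv)^2\le C$ for unit $u,v$, because $(u^Thv)^2\le(u^Thu)(v^Thv)$. By Minkowski's inequality it also gives $\mathrm{tr}(B^ThB)\lesssim\|B\|_F^2$ for fixed $B$. So for $B$ with at most $d$ columns, (7) yields

$$\|B^TH_jB\|\lesssim\|B\|^2+\|B\|_F^2/n.\tag{9}$$

Taking $B=I$ gives $\|H_j\|\lesssim r$. Also $\mathrm{tr}\,H_j\lesssim d$, and (7) gives $\|\sum_jH_j\|\lesssim m+r\le2m$. Since $A_j^2\preceq\|H_j\|H_j+I$, for any fixed unit vector $x$ we get

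$$\|A_j\|\lesssim r,\quad\|A_j\|_F^2\lesssim nr^2,\quad\|A_jx\|^2\lesssim r,\quad\Big\|\sum_jA_j^2\Big\|\lesssim mr.\tag{10}$$

Now (8) gives $\|\sum_jA_j\|\lesssim\sqrt{mr}$. For $i\ne j$, applying (9) conditionally on $A_j$ gives

$$\|A_jH_iA_j\|\lesssim r^2.\tag{11}$$

*Step 2: decoupling.* For $\mathcal I\subseteq[m]$, let $M_{\mathcal I}$ keep only the blocks of $M$ with $i\in\mathcal I$ and $j\notin\mathcal I$. Then $M$ is four times the average of $M_{\mathcal I}$ over all $\mathcal I$. It suffices to bound the moments of $M_{\mathcal I}$ for each fixed $\mathcal I$. From now on, sums over $i$ run over $\mathcal I$.

Let $G_j$ be the block column $(A_jA_i)_{i\in\mathcal I}$. Then $\|M_{\mathcal I}\|^2=\|\sum_{j\notin\mathcal I}G_jG_j^T\|$. Given $(A_i)_{i\in\mathcal I}$, the summands are independent with a common mean $\bar Y$. Moreover,

$$A_iA_j^2A_i\preceq2H_iA_j^2H_i+2A_j^2\preceq2\|A_jH_iA_j\|H_i+2A_j^2.$$

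Summing over $i$ and using (10) and (11) gives

$$\|G_jG_j^T\|=\Big\|\sum_iA_iA_j^2A_i\Big\|\lesssim mr^2.\tag{12}$$

*Step 3: the conditional mean.* Let $u=(u_i)$ be a unit block vector, and let $h$ come from an independent sample. Since $A_j$ averages $n$ independent copies of $h-I$,

$$u^T\bar Yu=\mathbb E_{A_j}\Big\|\sum_iA_iA_ju_i\Big\|^2\le\frac1n\mathbb E_h\Big\|\sum_iA_ihu_i\Big\|^2.\tag{13}$$

We bound this by testing in the directions of the single sample $h$. A related device is used for the $2\to4$ norm in [24].

For a unit vector $x$, let $\Lambda(x)=\|\sum_iA_ixx^TA_i\|$. For fixed $x$, each summand has mean of norm at most $C/n$. So (7) and (10) give $\Lambda(x)\lesssim m/n+r$.

Write the spectral decomposition $h=\sum_ls_lx_lx_l^T$, and let $Z=\sum_ls_l\Lambda(x_l)$. The triangle and Cauchy–Schwarz inequalities give

$$\Big\|\sum_iA_ihu_i\Big\|\le\sum_ls_l\Big(\Lambda(x_l)\sum_i\langle x_l,u_i\rangle^2\Big)^{1/2}\le\Big(Z\sum_iu_i^Thu_i\Big)^{1/2}.$$

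The variable $\sum_iu_i^Thu_i$ has second moment at most $C$. Hence $\|\bar Y\|\le(C/n)(\mathbb E_hZ^2)^{1/2}$. Minkowski's inequality conditionally on $h$, together with $\mathrm{tr}\,h\lesssim d$, gives $Z\lesssim d(m/n+r)$. By Jensen's inequality,

$$\|\bar Y\|\lesssim r(m/n+r)=r^2(1+m/d).$$

If Assumption 4 holds, we instead apply it to each coordinate of $\sum_iA_iA_ju_i$. With $e_l$ the coordinate vectors,

$$u^T\bar Yu\le\frac Kn\sum_l\Big\|\sum_iA_ie_lu_i^T\Big\|_F^2=\frac Kn\sum_{i,i'}\mathrm{tr}(A_iA_{i'})\langle u_i,u_{i'}\rangle.$$

The Gram matrix $[\mathrm{tr}(A_iA_{i'})]$ has the same norm as $\sum_i\mathrm{vec}(A_i)\mathrm{vec}(A_i)^T$. By Assumption 4, (7) and (10), this norm is $\lesssim m/n+nr^2$. Thus $\|\bar Y\|\lesssim r^2(1+m/d^2)$.

*Step 4: conclusion.* In both cases $\|\bar Y\|\lesssim r^2m/m_*$. Applying (7) conditionally, with (12), gives $\|M_{\mathcal I}\|^2\lesssim m^2r^2/m_*$. Hence $\|M\|\lesssim mr/\sqrt{m_*}$. Markov's inequality at $p=4\log(3md)$ now gives all four bounds in (5).

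## Appendix B: Proof of Proposition 2

We first show that (4) implies, for all $z\in[-1,1]^m$ and all $v$,

$$\Big|\sum_jz_jv^TD_jv\Big|\le\sqrt{\mu+\lambda\|z\|^2}\;v^TPv.\tag{14}$$

Test the first matrix in (4) on the vectors $(sv,z_1v,\dots,z_mv)$, $s\in\mathbb R$. This shows that the square of the left side of (14) is at most $v^TPv\cdot\sum_{i,j}z_iz_jv^TQ_{ij}v$. The diagonal terms of the sum total at most $\mu v^TPv$. Exchanging $i$ and $j$ shows that the other terms total $(z\otimes v)^TQ^\Gamma(z\otimes v)$, which is at most $\lambda\|z\|^2v^TPv$. This proves (14).

By (5), the choice $P=I$, $D_j=A_j$, $Q_{ij}=A_iA_j$ satisfies (4). So

$$\Big\|\sum_jz_jA_j\Big\|\le\sqrt{\mu+\lambda\|z\|^2}\qquad\text{for all }z\in[-1,1]^m.\tag{15}$$

*Feasibility.* Put $\nu=\delta m$ and $\mathcal G=[m]\setminus\mathcal B_0$. Take $w=\mathbf 1_{\mathcal G}$, $P=I$, $P_j=w_jI$ and $Q_{ij}=w_iw_jA_iA_j$. Constraint (2) is clear, and (4) follows from (5). Also $\sum_jD_j=\sum_jA_j-\sum_{\mathcal B_0}A_j$, so (3) follows from (5) and (15).

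*Part (a).* Take any solution and any unit $v$. Write $p=v^TPv$ and $p_j=v^TP_jv$. By (3) and (14), $|\sum_{\mathcal G}v^TD_jv|\le3\nu p$.

The honest weight $w(\mathcal G)=\sum_{\mathcal G}w_j$ is at least $m-2q$. So the vector $z_j=1-w_j\mathbf 1_{\mathcal G}(j)$ has $\|z\|^2\le2q$. Then (5) and (15) give $\|\sum_{\mathcal G}w_jA_j\|\le3\nu$. For $j\in\mathcal G$ we have $P_j-w_jI=w_jA_j-D_j$, and hence

$$\Big|\sum_{\mathcal G}(p_j-w_j)\Big|\le3\nu(1+p).\tag{16}$$

By (2), $(k-q)p\le\sum_{\mathcal G}p_j\le kp$ and $k-q\le w(\mathcal G)\le k$. Therefore

$$\frac{k-q-3\nu}{k+3\nu}\le p\le\frac{k+3\nu}{k-q-3\nu}.\tag{17}$$

Since $k-q\ge2\gamma m$ and $3\nu\le\gamma m$, part (a) follows.

*Part (b).* Here (17) shows that every solution has relative error $1/2$. Suppose we have $P'$ with relative error $e\le1/2$. Solve the program again with the added constraints

$$w_jP'/(1+e)\preceq P_j\preceq w_jP'/(1-e).$$

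The intended solution remains feasible. Every solution now has $|p_j-w_j|\le4ew_j$. By (2) and (16),

$$|p-1|\le\frac{7.5\nu+4eq}k\le9\delta+\frac e2.$$

The new bound is again at most $1/2$. After $\lceil\log_2(1/\delta)\rceil$ repetitions it is at most $19\delta$.

## Appendix C: Proof of Lemma 1

Fix a set $S$ of $t$ workers and signs $\epsilon_j$. Consider the process $n\sum_S\epsilon_j\langle z_j(\theta),v\rangle$, indexed by $\|\theta-\theta^*\|\le\rho$ and $\|v\|\le1$. It is a sum of $tn$ independent centered terms, and it vanishes at $v=0$. By Assumption 2, and by integrating Assumption 3 along segments, each term has increments of $\psi_1$ norm at most

$$C\big(\|\theta-\theta'\|+(\sigma+\rho)\|v-v'\|\big).$$

After rescaling $\theta-\theta^*$ by $\sigma+\rho$, the index set lies in a ball of radius 2 in $\mathbb R^{2d}$. Bernstein's inequality and chaining for mixed tails [25, Theorem 3.5] then bound the supremum by

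$$C(\sigma+\rho)\big(\sqrt{tn(d+x)}+d+x\big)$$

with probability at least $1-e^{-x}$, for any $x\ge1$.

Take $x=d+1+3t\log(em/t)$, and a union bound over $t$ and the at most $(2em/t)^t$ signed sets. With probability at least $1-e^{-d-1}$, all $\theta$ in the ball, all $v$ and all sets $S$ of any size $t$ satisfy

$$\frac1t\sum_S|\langle z_j,v\rangle|\le\phi_t\|v\|,\tag{18}$$

where

$$\phi_t=C(\sigma+\rho)\Big(\sqrt{\frac{x_t}n}+\frac{x_t}n\Big),\qquad x_t=\frac dt+\log\frac{em}t.$$

Next take $S=[m]$, all signs positive, and $x=d+1$. This gives $\|\frac1m\sum_jz_j\|\le C(\sigma+\rho)\sqrt{d/N}$. By (18), removing $t\le s$ workers changes this vector by at most $t\phi_t/m\le C(\sigma+\rho)\sqrt{(d+t)/N}$. This proves (b).

For (a) we use a minimax and rounding argument in the manner of [26]. Let $Y\succeq0$ have trace 1, and let $y_{(t)}$ be the $t$-th largest value of $z_j^TYz_j$. Apply (18) to the $t$ largest indices and average over $v\sim\mathcal N(0,Y)$. This gives $y_{(t)}\le\frac\pi2\phi_t^2$. Since $r\le m$ and $t\le m$,

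$$y_{(t)}\le C(\sigma+\rho)^2\Big(\frac{mr}{t^2}+\frac{\log^2(em/t)}n\Big).$$

Let $w$ range over $[0,1]^m$ with $\sum_jw_j=m-s$. By the minimax theorem,

$$\min_w\Big\|\sum_jw_jz_jz_j^T\Big\|=\max_Y\sum_{t>s}y_{(t)}\le C(\sigma+\rho)^2\,\frac mn\Big(1+\frac ds\Big).$$

For a minimizing $w$, the set $S=\{j:w_j\ge1/2\}$ has at least $m-2s$ elements and satisfies (a).

## Appendix D: Proof of Theorem 1

Let $a_0=\gamma/(2K)$. By Propositions 1 and 2, $a_0H\preceq P\preceq H/a_0$, and $a_0P\preceq\nabla^2F\preceq P/a_0$ on $\Theta$. Take $\eta=a_0$. The map $\theta\mapsto\theta-\eta P^{-1}\nabla F(\theta)$ fixes $\theta^*$ and contracts $\|\cdot\|_P$ by the factor $1-a_0^2$. The projection $\Pi_P$ does not increase distances.

Put $\omega=\sqrt{(d+q)/N}$. Since $\sqrt{m_*}\le d$, (1) gives $\omega\le\delta$. The rest of the proof uses only that $\omega$ is small. Note that this makes $m$ large, because $\omega^2\ge1/m$. Define

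$$\rho_0=R/\sqrt{a_0},\qquad\rho_t=(1-a_0^2/2)\rho_{t-1}+C_1\omega\sigma,$$

with $C_1$ fixed below. In round $t$ the filter uses

$$s=\lceil\gamma q/4\rceil,\qquad q'=q+2s,\qquad b_t^2=C(\sigma+\rho_{t-1})^2(1+d/s)/n.$$

Then $q'\le4q$ and $q'\le(1-\gamma)m/2$. With probability at least $1-Te^{-d}$, Lemma 1 holds at all the deterministic radii $\rho_{t-1}/\sqrt{a_0}$, $t\le T$.

We show by induction that $\|\theta_t-\theta^*\|_P\le\rho_t$. This holds at $t=0$. In round $t$, remove $\mathcal B_t$ from the set in Lemma 1(a). The remaining set has at least $m-q'$ workers. It satisfies the hypothesis of Fact 1 with $b=b_t$ and $y=P^{-1/2}\nabla F(\theta_{t-1})$. Fact 1(a) and Lemma 1(b) give

$$\|\hat y-y\|\le Cb_t\sqrt{q'/m}+C(\sigma+\rho_{t-1})\omega\le C_1\omega(\sigma+\rho_{t-1}).$$

If $C_1\omega\le a_0^2/2$, it follows that

$$\|\theta_t-\theta^*\|_P\le(1-a_0^2)\rho_{t-1}+C_1\omega(\sigma+\rho_{t-1})\le\rho_t.$$

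Finally, $\rho_T\le(1-a_0^2/2)^T\rho_0+2C_1\omega\sigma/a_0^2$.

## Appendix E: Proof of Proposition 3

Step 4 divides the support into disjoint parts, and step 5 sets at least one weight to zero. So there are $O(m)$ calls. The outputs come from disjoint supports of weight at least $k/2$, so there are at most $2/\alpha$ of them.

Let $\bar M=[A_jA_i]_{i,j}$, including the diagonal blocks. The hypothesis gives $r\le\sqrt{m_*}$, so $\ell r^2\le\lambda$. By (5), $\bar M\preceq\Lambda I$ with $\Lambda=2\lambda=\delta_0^2m$. In particular, $\|\sum_jz_jA_j\|^2\le\Lambda\|z\|^2$ for all $z$.

Call $w$ *good* if $w(\mathcal G)\ge3k/4$, where $\mathcal G=[m]\setminus\mathcal B_0$. For good $w$, the weighted mean $\bar H$ of the honest Hessians satisfies

$$\|\bar H-I\|\le\sqrt{\Lambda/w(\mathcal G)}\le\delta_0\sqrt{2/\alpha}\le1/2.\tag{19}$$

Since all $\hat H_j\succeq0$, we get $P\succeq\alpha I/4$. So step 1 does not stop.

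*Honest workers form a cluster.* Define the polynomials

$$c_j=v^TA_jv,\qquad p=\sum_jc_j^2,\qquad s=\sum_jc_jA_jv.$$

Since $p=v^Ts$, Lagrange's identity shows that $\|v\|^2\|s\|^2-p^2$ is a sum of squares. So is $\Lambda p\|v\|^2-\|s\|^2$, which is the quadratic form of $\Lambda I-\bar M$ at the block vector $(c_jv)_j$. Hence $\Lambda p\|v\|^4-p^2$ is a sum of squares, and so is

$$\Lambda^2\|v\|^8-p^2=(\Lambda\|v\|^4-p)^2+2(\Lambda p\|v\|^4-p^2).$$

Also $(4v^TPv/\alpha)^4-\|v\|^8$ is a sum of squares, by the identity $x^4-y^4=(x-y)(x+y)(x^2+y^2)$. Therefore

$$\sum_j|A_j|^2=\tilde{\mathbb E}p\le(\tilde{\mathbb E}p^2)^{1/2}\le16\Lambda/\alpha^2=a^2\alpha k/16.\tag{20}$$

Call an honest worker *typical* if $|A_j|\le a$. By (20), at most $\alpha k/16$ honest workers are not typical. The typical workers thus have weight at least $k/2$ and lie within $2a$ of one another. They are all centers, in one component. So step 3 does not stop.

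*Loss in step 4.* Follow the component that contains the typical workers. It loses honest weight at most $\alpha k/16$. It also loses the whole ball of radius $2a$ around a center of another component, which has weight at least $k/2$. So step 4 occurs at most $2/\alpha$ times on this branch, and its total honest loss is at most $k/8$.

*Loss in step 5.* Take a shortest path from the chosen center $i$ to a typical worker. The balls of radius $2a$ around every second vertex are disjoint, and each has weight at least $k/2$. So the path has at most $4/\alpha$ vertices, and $|\hat H_i-I|\le17a/\alpha$. With (20), this gives

$$\sum_{\mathcal G}w_ju_j\le600\,ka^2/\alpha^2.$$

The weighted mean minimizes the weighted sum of squared distances, so $\sum_jw_ju_j\ge WV>kV_0/2$. Hence at most a fraction $\alpha/8$ of the removed weight is honest. The total honest loss in step 5 along the branch is at most $\alpha m/8=k/8$.

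*Output.* By induction, the weights on this branch stay good. The branch must therefore end with an output in step 2. Evaluation at any $v$ with $v^TPv=1$ is a feasible pseudo-expectation. By Cauchy–Schwarz,

$$(v^T(\bar H-P)v)^2\le WV_0/w(\mathcal G)\le2V_0/\alpha\le C\delta_0^2/\alpha^8.$$

Together with (19), this proves the claim.

## Appendix F: Proof of Theorem 2

By Proposition 3, one run uses a matrix $P$ with relative error $1/2$. We analyze this run as in Appendix D, with $a_0=1/(2K)$, $s=\lfloor k/4\rfloor$ and

$$\omega=\sqrt{d/N}+1/\sqrt n+\sqrt{T\log(2T/\zeta)/n_0}.$$

Both $d/N$ and $1/n$ are at most $r/\sqrt{m_*}$, so the hypotheses make $\omega$ small.

In round $t$, the set in Lemma 1(a) contains at least $\alpha m/2$ honest workers. By Fact 1(b), with failure probability $\zeta/(3T)$, some candidate $y'$ is within $C\omega(\sigma+\rho_{t-1})$ of $y=P^{-1/2}\nabla F(\theta_{t-1})$.

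Clean batch $t$ is independent of $P$, $\theta_{t-1}$ and the candidates. Since $|U|\le C$, Bernstein's inequality gives, with failure probability $\zeta/(3T)$,

$$\max_{u\in U}|\langle y_0-y,u\rangle|\le C\omega(\sigma+\rho_{t-1}).$$

If $\hat y\ne y'$, then $U$ contains the direction of $\hat y-y'$. The selection rule then gives $\|\hat y-y'\|\le2\max_U|\langle y'-y_0,u\rangle|$. Hence $\|\hat y-y\|\le C_1\omega(\sigma+\rho_{t-1})$. The induction of Appendix D shows that this run ends with error $\Delta_*\le Ce^{-cT}R+C\sigma\omega$.

For the last step, let $\theta$ be any final iterate and $\Delta=\|\theta-\theta^*\|_H$. By Taylor's formula, $f(X,\theta)-f(X,\theta^*)$ has mean between $\Delta^2/(2K)$ and $K\Delta^2/2$. Its $\psi_1$ norm is at most $\sigma\Delta+K\Delta^2/2$. Apply Bernstein's inequality on the last batch to the at most $2/\alpha$ final iterates. With failure probability $\zeta/3$, the error $\hat\Delta$ of the selected iterate satisfies

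$$\frac{\hat\Delta^2}{2K}-C\omega(\sigma\hat\Delta+\hat\Delta^2)\le\frac{K\Delta_*^2}2+C\omega(\sigma\Delta_*+\Delta_*^2).$$

For small $\omega$, this gives $\hat\Delta\le C(\Delta_*+\sigma\omega)$.

## Appendix G: Proof of Theorem 3

The covariance matrices are clearly positive definite in case (a). In case (b), $\chi\ge1$ and $m\ge r$ give $q/m\ge24/\sqrt d$. Thus $b\beta^2\le1/24<\tau$, so $I-bE_v\succ0$. Also $\beta^2<1-\tau$, so $I+E_v\succ0$.

Let $\psi_{\mathbf a}$ be the orthonormal Hermite polynomials. By Cauchy–Schwarz, it suffices to prove

$$\sum_{|\mathbf a|\le2J}(\mathbb E_1\psi_{\mathbf a})^2\le1+9\zeta^2.\tag{21}$$

Under $\mathcal N(0,I+E)$, the mean of $\psi_{\mathbf a}$ vanishes for odd $|\mathbf a|$. Otherwise it is a homogeneous polynomial of degree $|\mathbf a|/2$ in $E$. For two such Gaussian laws,

$$\sum_{|\mathbf a|=2t}\mathbb E_E\psi_{\mathbf a}\;\mathbb E_{E'}\psi_{\mathbf a}=[s^t]\det(I-sEE')^{-1/2},$$

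where $[s^t]$ extracts a power series coefficient. For small $E,E'$, this follows by integrating the product of the two likelihood ratios. It extends to all $E,E'$ because both sides are polynomials.

Let $\xi=-b$ with probability $q/(2m)$, and $\xi=1$ otherwise. Then $\mathbb E\xi=0$, $\mathbb E\xi^2=b$ and $|\mathbb E\xi^t|\le b^{t-1}$ for $t\ge2$. Let $v',\xi'$ be independent copies of $v,\xi$, and put $G(s)=\det(I-sE_vE_{v'})^{-1/2}$. The left side of (21) equals

$$\sum_{t\le J}\mathbb E_{v,v'}\,[s^t]\;G(s)^{n_0}\big(\mathbb E_{\xi,\xi'}G(\xi\xi's)^n\big)^m.\tag{22}$$

Let $\rho=\langle v,v'\rangle$. The nonzero eigenvalues of $E_vE_{v'}$ are squares of eigenvalues of

$$\begin{bmatrix}-\tau\rho&\beta\\\beta\rho&0\end{bmatrix}.$$

Their moduli are therefore at most $\varpi=2\tau^2\rho^2+2\beta^2|\rho|$. So the coefficients of $G$ are dominated by those of $(1-\varpi s)^{-1}$, and $|[s^t]G^n|\le(n\varpi)^t$.

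Averaging over $\xi,\xi'$ multiplies the $t$-th coefficient of $G^n$ by $(\mathbb E\xi^t)^2$. This removes the linear term. Hence the series in (22) is dominated coefficientwise by $\Psi(\varpi s)$, where

$$\Psi(x)=(1-x)^{-n_0}\Big(1+\frac{b^2n^2x^2}{1-b^2nx}\Big)^m.$$

We have $\mathbb E\rho^{2J}\le(2J-1)!!/d^J\le(J/d)^J$. In both cases (a) and (b), it follows that

$$(\mathbb E\varpi^J)^{1/J}\le2\tau^2J/d+2\beta^2\sqrt{J/d}\le x_0:=3\min(\chi,1)J/d.$$

The definition of $\chi$ gives $bnx_0\sqrt m\le\zeta$, and in particular $x_0\le1/4$. Since $q\ge\sqrt m$, we have $b\le2\sqrt m$, so $b^2nx_0\le2\zeta\le1/2$. Finally, $n_0x_0\le\zeta^2$.

The coefficients of $\Psi$ are nonnegative, and $\mathbb E\varpi^t\le x_0^t$ for $t\le J$. So (22) is at most

$$\Psi(x_0)\le\exp(2n_0x_0+2mb^2n^2x_0^2)\le e^{4\zeta^2}\le1+9\zeta^2.$$

This proves (21).
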